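\documentclass[a4paper]{article}
\usepackage{amsmath, amsthm, amssymb, enumerate}

\renewenvironment{proof}{\noindent{\bfseries Proof:}}{\qed\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\def\F{\mathcal{F}}
\def\G{\mathcal{G}}
\def\bR{\mathbb{R}}
\def\bE{\mathbb{E}}
\def\bP{\mathbb{P}}
\def\bQ{\mathbb{Q}}
\def\bone{\mathbf{1}}
\def\tN{\tilde{N}}

\begin{document}
\title{A contraction proof for ergodic BSDEs\\ with jumps and periodic coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Cohen and Fedyashov on Markovian solutions of ergodic BSDEs with jumps. The forward process is an exponentially stable, time-periodic Ornstein--Uhlenbeck process on a separable Hilbert space, perturbed by a bounded drift. Its jumps are square integrable and its diffusion coefficient has a bounded inverse. The driver is Lipschitz in the martingale variables, is bounded when they vanish, and satisfies the usual comparison condition. We show that solving the BSDE over sufficiently many periods is a strict contraction on functions of linear growth modulo constants. The fixed point solves the ergodic equation. The same estimate gives uniqueness among continuous periodic solutions of quadratic growth, and a rate for the vanishing discount limit. No coupling, gradient estimate, compactness or recurrence argument is used.
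\end{abstract}

\section{Introduction}

A controller who cares only about long-run performance minimises an average cost of the form
\[
 \limsup_{t\to\infty}\ \frac1t\,\bE^{\pi}\bigg[\int_0^t L(X_r,\pi_r)\,dr\bigg],
\]
where $X$ is the state and $\pi$ the control. Fuhrman, Hu and Tessitore \cite{FHT} identified the optimal cost with the constant $\lambda$ in an ergodic backward stochastic differential equation (EBSDE). If the state is driven by a Wiener process $W$ and a compensated Poisson measure $\tN$, this equation asks for $(Y,Z,U,\lambda)$ such that, for all $s\le t<\infty$,
\begin{equation}\label{EBSDE}
\begin{split}
 Y_s=Y_t&+\int_s^t\big[f(r,X_r,Z_r,U_r)-\lambda\big]dr\\
 &-\int_s^t\langle Z_r,dW_r\rangle-\int_s^t\!\!\int U_r(\zeta)\tN(dr,d\zeta).
\end{split}
\end{equation}

The established method is to replace $\lambda$ by a discount term $\alpha Y_r$ and let $\alpha\to0$. In \cite{FHT} the necessary compactness comes from strict dissipativity. Debussche, Hu and Tessitore \cite{DHT} allowed a bounded, non-dissipative perturbation of the drift, by means of nondegenerate noise and a coupling estimate. Cohen and Fedyashov \cite{CF} carried this scheme over to L\'evy noise and periodic coefficients. Their main result (Theorems 9--11 of \cite{CF}) says that the normalised discounted solutions converge, along a sequence, to a Markovian solution of (\ref{EBSDE}). It also says that, under a quadratic growth condition, $\lambda$ is unique and a continuous periodic Markovian solution is unique up to a constant. Their proof builds a coupling from maximal couplings and return times, extends it to irregular drifts by approximation, bounds gradients with the Bismut--Elworthy formula, and extracts a diagonal subsequence. Uniqueness then needs an invariant measure and a recurrence theorem.

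Our aim is to replace all of these steps by one inequality. The difference of two solutions of a BSDE is an expectation under a Girsanov measure. Under every such measure, the state is pulled towards the origin, and from a bounded set it lands with probability bounded below in any set that carries half of a fixed reference measure. Now any function is either nonpositive or nonnegative on half of that measure. It follows in a few lines that solving the BSDE over a long enough interval contracts a weighted oscillation seminorm. Banach's theorem then gives the solution, and the same inequality gives uniqueness.

We work in the setting of \cite{CF}: a stable periodic linear part, a bounded drift, square integrable jumps, nondegenerate Gaussian noise, and a Lipschitz driver that satisfies the comparison condition and has $f(\cdot,\cdot,0,0)$ bounded. The hypotheses in \cite{CF} on the support of the noise and on approximation by Lipschitz functions (Assumptions 3 and 7 there) are not needed. The solution turns out to have linear growth, and the whole discounted family converges at rate $\alpha$. Two points in the wording of \cite{CF} have to be read as its proofs read them: the Gaussian covariance must have a bounded inverse, and the solution need not be bounded. Remarks \ref{rem:noise} and \ref{rem:bounded} show that the result is false otherwise.

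Several ideas are borrowed. The seminorm, with its tunable parameter, is that of Hairer and Mattingly \cite{HM}, and Theorem \ref{thm:contraction} is a variant of their form of Harris' theorem. The alternative between two half-measure sets is the familiar step in the oscillation lemmas of De Giorgi and of Krylov and Safonov \cite{KS}. The steering drift in Lemma \ref{lem:lower} is the one used for coupling in \cite{DHT,CF}.

The closest precedent for the fixed point argument is the work of Shen, Stannat and Obermayer \cite{SSO}, who use this seminorm to solve nonlinear Poisson equations in discrete time under a Doeblin-type condition. Zhao and Zhao \cite{ZZ} contract it for sublinear semigroups, checking their local hypothesis for diffusions in $\bR^d$ by Harnack inequalities. Ma and Zhao \cite{MZ} treat periodic ergodic control of diffusions in $\bR^d$ without discounting, by applying \cite{HM} to each feedback control and then using compactness. For Hamilton--Jacobi--Bellman equations in finite dimensions, Conforti \cite{Con} and Cecchin et al.\ \cite{CCDE} obtain the ergodic solution as a fixed point of the finite horizon map, through coupling by reflection. Gobet, Richou and Szpruch \cite{GRS} give a fixed point equation for the gradient, which is contractive under a smallness condition. No theorem from these papers is used below.

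Section 2 fixes the noise and the changes of measure. Section 3 proves the contraction estimate for the forward process. Section 4 deduces existence, uniqueness and the vanishing discount limit. Section 5 recovers the coupling estimate of \cite{CF} as a by-product.

\section{Notation and general assumptions}

Let $H$ be a separable real Hilbert space with norm $|\cdot|$, and put $B=H\setminus\{0\}$. The letter $C$ denotes a finite constant which may change from line to line.

\begin{assumption}\label{ass:noise}
The space $(\Omega,\F,\{\F_t\},\bP)$ satisfies the usual conditions. It carries, relative to $\{\F_t\}$, a standard cylindrical Wiener process $W$ on $H$ and a Poisson random measure $N$ on $\bR^+\times B$ with compensator $\nu(d\zeta)dt$, where
\[
 \int_B|\zeta|^2\nu(d\zeta)<\infty .
\]
With $\tN$ the compensated measure, $(W,\tN)$ has the predictable representation property.
\end{assumption}

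We fix constants $K\ge0$ and $-1<C_1\le0\le C_2$, which will later be those of the driver, and consider functions $\gamma$ on $B$ with
\begin{equation}\label{gamma}
 C_1(1\wedge|\zeta|)\le\gamma(\zeta)\le C_2(1\wedge|\zeta|).
\end{equation}
Beyond basic stochastic calculus we quote two results. One is the well-posedness of Lipschitz BSDEs on a bounded interval (Theorem \ref{thm:finite}). The other is Girsanov's theorem; see \cite[Chapter 15]{CE}, and \cite[Section II.6]{IW} for its last sentence.

\begin{theorem}\label{thm:girsanov}
Let $\beta$ be a bounded predictable $H$-valued process, and let $\gamma_r(\zeta)$ be predictable and satisfy (\ref{gamma}). Then the stochastic exponential
\[
 D=\mathcal{E}\bigg(\int_0^\cdot\langle\beta_r,dW_r\rangle+\int_0^\cdot\!\!\int_B\gamma_r(\zeta)\tN(dr,d\zeta)\bigg)
\]
is a strictly positive martingale. Under $d\bQ=D_t\,d\bP$, and up to time $t$, the process $W^{\bQ}=W-\int_0^\cdot\beta_rdr$ is a cylindrical Wiener process and $N$ has compensator $(1+\gamma_r(\zeta))\nu(d\zeta)dr$. If $\gamma=0$, then under $\bQ$ the pair $(W^{\bQ},N)$ has the original law of $(W,N)$, and its increments after any time $s$ are independent of $\F_s$.
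\end{theorem}

These densities have moments of every order $q\in\bR$. Indeed, by It\^o's formula the drift of $D^q$ equals $D^q$ times
\[
 \tfrac12q(q-1)|\beta_r|^2+\int_B\big[(1+\gamma_r)^q-1-q\gamma_r\big]d\nu .
\]
Since $1+\gamma_r$ stays in a compact subset of $(0,\infty)$, the integrand is at most $C(1\wedge|\zeta|)^2$. So the whole expression is at most a constant $c_q$, which depends only on $q$, $\nu$, $C_1$, $C_2$ and the bound on $\beta$. Hence $e^{-c_qt}D_t^q$ is a supermartingale, that is,
\begin{equation}\label{moments}
 \bE\big[(D_t/D_s)^q\,\big|\,\F_s\big]\le e^{c_q(t-s)},\qquad s\le t.
\end{equation}

\begin{definition}
A measure $\bQ$ as in Theorem \ref{thm:girsanov} is called admissible if $|\beta|\le K$. Its horizon is always taken to be at least as large as the times under discussion.
\end{definition}

\section{The forward SDE}

\subsection{Context}

The state follows the equation
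\[
 dX_t=\big(A(t)X_t+F_t(X_t)\big)dt+\sigma(t)\,dW_t+G(t)\int_B\zeta\,\tN(dt,d\zeta),
\]
understood in the mild sense. The operators $A(t)$ enter only through the evolution family $\Phi$ that they generate. This is a strongly continuous family of bounded operators $\Phi(t,s)$, $s\le t$, with $\Phi(s,s)=I$ and $\Phi(t,r)\Phi(r,s)=\Phi(t,s)$.

\begin{assumption}\label{ass:forward}
\begin{enumerate}[(i)]
\item $\|\Phi(t,s)\|\le Me^{-\mu(t-s)}$ for some $M,\mu>0$.
\item The operators $\sigma(t)$, $\sigma(t)^{-1}$ and $G(t)$ are strongly measurable and uniformly bounded, and $\sup_t\int_0^t\|\Phi(t,r)\sigma(r)\|_{HS}^2\,dr<\infty$, where $\|\cdot\|_{HS}$ is the Hilbert--Schmidt norm.
\item $F:\bR^+\times H\to H$ is bounded and Borel.
\item For some $T^*>0$, the coefficients $F$, $\sigma$ and $G$ are $T^*$-periodic in time, and $\Phi(t+T^*,s+T^*)=\Phi(t,s)$.
\end{enumerate}
\end{assumption}

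For $F=0$, the solution started from $x$ at time $s$ is
\[
 O^{s,x}_t=\Phi(t,s)x+\int_s^t\Phi(t,r)\sigma(r)\,dW_r+\int_s^t\!\!\int_B\Phi(t,r)G(r)\zeta\,\tN(dr,d\zeta).
\]
In general, a \emph{forward process} $X=X^{s_0,x}$ is an adapted process with $X_{s_0}=x$ and
\begin{equation}\label{mild}
 X_t=\Phi(t,s)X_s+\int_s^t\Phi(t,r)F_r(X_r)\,dr+O^{s,0}_t,\qquad s_0\le s\le t.
\end{equation}
As in \cite{CF}, we take such a process as given for each $(s_0,x)$. Picard iteration supplies it when $F$ is Lipschitz in $x$. We never need two forward processes on the same space, so the space may depend on $(s_0,x)$.

We use predictable versions of $X$ and $O^{s,x}$. Identities such as $Y_t=v(t,X_t)$ are meant almost surely for each $t$. For continuous $v$ and c\`adl\`ag versions of $X$ and $Y$, they then hold for all $t$ at once.

\begin{remark}\label{rem:noise}
In \cite{CF} the Gaussian noise is $G(t)$ times a Wiener process of covariance $Q$, so that $\sigma=GQ^{1/2}$, with $Z$ rescaled accordingly. Girsanov's theorem is applied there to arbitrary bounded $H$-valued drifts (Theorem 2 of \cite{CF}). This is legitimate exactly when $Q^{1/2}H=H$, that is, when $Q$ has a bounded inverse. As $G^{-1}$ is bounded there, this gives our condition on $\sigma^{-1}$.

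An injective trace class $Q$ would not suffice. Take $H=\ell^2$, $A=-I$, $G=I$, $F=0$, $\nu=0$ and $Q=\mathrm{diag}(k^{-4})$. Let $f(x)$ be the indicator of the subspace $H_0=\{x:\sum k^2x_k^2<\infty\}$. Then $X^{0,x}_t-e^{-t}x\in H_0$ almost surely, so $f(X^{0,x}_t)=f(x)$. Thus $(0,0,0,f(x))$ solves (\ref{EBSDE}), and the ergodic constant depends on the starting point.
\end{remark}

\subsection{Contraction estimate}

From now on, $T$ is a fixed positive multiple of $T^*$ with $Me^{-\mu T}\le\frac14$. For $p\in\{1,2\}$, a parameter $a\ge1$ and a Borel function $h:H\to\bR$, put
\[
 [h]_p=\inf_{\kappa\in\bR}\ \sup_{x\in H}\frac{|h(x)-\kappa|}{a+|x|^p}.
\]
When it is finite the infimum is attained, and it vanishes only for constant $h$. This subsection proves the following estimate.

\begin{theorem}\label{thm:contraction}
Under Assumptions \ref{ass:noise} and \ref{ass:forward}, one can choose $a\ge1$ and $\theta\in(0,1)$ with the following property. For $p\in\{1,2\}$, $s\ge0$ and $[h]_p<\infty$, there is $\kappa\in\bR$ such that
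\begin{equation}\label{key}
 \Big|\bE^{\bQ}\big[h(X_{s+T})\,\big|\,\F_s\big]-\kappa\Big|\le\theta\,[h]_p\,\big(a+|X_s|^p\big)\quad\text{a.s.}
\end{equation}
for every admissible $\bQ$ and every forward process $X$ started at or before $s$. The constants $a$ and $\theta$ depend on $F$ only through $\sup|F|$.
\end{theorem}

What matters is that $\kappa$ depends on neither $X$ nor $\bQ$. We need a moment bound and a lower bound.

\begin{lemma}\label{lem:moment}
There is $c\ge1$ such that, for all forward processes $X$, admissible $\bQ$ and $s\le t$,
\[
 \bE^{\bQ}\big[\,|X_t-\Phi(t,s)X_s|^2\,\big|\,\F_s\big]\le c^2 .
\]
In particular $\bE^{\bQ}|X^{s,x}_t|^2\le C(1+|x|^2)$, uniformly in $s$, $t$ and $\bQ$.
\end{lemma}

\begin{proof}
Rewrite (\ref{mild}) in terms of $W^{\bQ}$ and the $\bQ$-compensated jump measure. Then $X_t-\Phi(t,s)X_s$ is the sum of
\[
 \int_s^t\Phi(t,r)\Big[F_r(X_r)+\sigma(r)\beta_r+G(r)\int_B\zeta\,\gamma_r(\zeta)\nu(d\zeta)\Big]dr
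\]
and two stochastic integrals. The bracket is bounded, because $|\zeta||\gamma_r(\zeta)|\le C|\zeta|^2$. So this term has norm at most $CM/\mu$. By the isometries, the conditional second moments of the stochastic integrals are at most
\[
 \int_s^t\|\Phi(t,r)\sigma(r)\|^2_{HS}\,dr
 \quad\text{and}\quad
 (1+C_2)\frac{M^2\sup_r\|G(r)\|^2}{2\mu}\int_B|\zeta|^2\nu(d\zeta),
\]
and both are bounded uniformly in $s$ and $t$.
\end{proof}

\begin{lemma}\label{lem:lower}
For $s<t$, let $m_{s,t}$ be the law of $O^{s,0}_t$. For all $R,\tau>0$ there is $\delta\in(0,1]$ such that, whenever $t-s=\tau$,
\begin{equation}\label{lower}
 \bQ(X_t\in\Gamma\,|\,\F_s)\ge\delta\,m_{s,t}(\Gamma)^2\quad\text{on }\{|X_s|\le R\},
\end{equation}
for all Borel sets $\Gamma$, forward processes $X$ and admissible $\bQ$. Moreover, the law of $X^{s,x}_t$ has full support for all $t>s$.
\end{lemma}

\begin{proof}
Let $d\bP'=\Lambda\,d\bP$ be given by Theorem \ref{thm:girsanov} with $\gamma=0$ and drift
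\[
 -\bone_{\{|X_s|\le R\}}\bone_{(s,t]}(r)\,\sigma(r)^{-1}\big(F_r(X_r)+\tau^{-1}\Phi(r,s)X_s\big),
\]
which is bounded by $C(1+R/\tau)$. On $\{|X_s|\le R\}$ this drift absorbs the first two terms of (\ref{mild}): there, $X_t$ equals $O^{s,0}_t$ computed with $W^{\bP'}$ in place of $W$. Write $\Delta=D_t/D_s$, where $D$ is the density process of $\bQ$. On the same event, H\"older's inequality gives
\[
\begin{split}
 m_{s,t}(\Gamma)&=\bE\big[\Lambda\bone_\Gamma(X_t)\,\big|\,\F_s\big]\\
 &\le\bE\big[\Delta\bone_\Gamma(X_t)\,\big|\,\F_s\big]^{1/2}\,
 \bE\big[\Lambda^4\,\big|\,\F_s\big]^{1/4}\,\bE\big[\Delta^{-2}\,\big|\,\F_s\big]^{1/4}.
\end{split}
\]
The first factor is $\bQ(X_t\in\Gamma\,|\,\F_s)^{1/2}$, and the other two are bounded by (\ref{moments}). This proves (\ref{lower}).

By Theorem \ref{thm:girsanov} with a deterministic drift, $m_{s,t}$ is equivalent to its translate by $\epsilon^{-1}\int_{t-\epsilon}^t\Phi(t,r)z\,dr$, for any $z\in H$ and $0<\epsilon<\tau$. These vectors tend to $z$ as $\epsilon\to0$. The support of $m_{s,t}$ is therefore invariant under a dense set of translations, so it is $H$. Now apply (\ref{lower}) with $\bQ=\bP$.
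\end{proof}

\begin{proof} (\textbf{Of Theorem \ref{thm:contraction}})
Write $t=s+T$, $V=|X_s|^p$ and $b=2c^2$. By Lemma \ref{lem:moment} and the choice of $T$,
\[
 \bE^{\bQ}\big[\,|X_t|^p\,\big|\,\F_s\big]\le b+V/4 .
\]
Take $\delta$ from Lemma \ref{lem:lower} with $R=16b$ and $\tau=T$, and set
\[
 a=16b/\delta,\qquad\theta=1-b/a\in[\tfrac12,1).
\]

We may assume that $h$ is not constant. After subtracting a constant and scaling, $[h]_p=1$ and $|h(x)|\le a+|x|^p$. After replacing $h$ by $-h$ if necessary, the set $\Gamma=\{h\le0\}$ has $m_{s,t}(\Gamma)\ge\frac12$. None of these normalisations involves $X$ or $\bQ$. We now have
\[
 -a-|x|^p\le h(x)\le a+|x|^p-a\bone_\Gamma(x),
\]
so $J=\bE^{\bQ}[h(X_t)\,|\,\F_s]$ satisfies
\[
 -a-b-V/4\le J\le a+b+V/4-a\,\bQ(X_t\in\Gamma\,|\,\F_s).
\]
If $V\le16b$, then $|X_s|\le R$, and $a\,\bQ(X_t\in\Gamma\,|\,\F_s)\ge a\delta/4=4b$. If $V>16b$, then $V/4\le V/2-4b$. In either case $J\le a-3b+V/2$. Together with the lower bound, this gives
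\[
 |J+2b|\le a-b+V/2\le\theta\,(a+V),
\]
which is (\ref{key}) with $\kappa=-2b$.
\end{proof}

\section{Backwards SDEs}

We first collect the finite horizon facts that turn Theorem \ref{thm:contraction} into a statement about BSDEs. We then solve the EBSDE, and finally treat the discounted equation. The driver is that of \cite{CF}, except that it may also depend periodically on time. No continuity in $x$ is required.

\begin{assumption}\label{ass:driver}
The function $f:\bR^+\times H\times H\times L^2(\nu)\to\bR$ is Borel and $T^*$-periodic in time. For all values of the arguments:
\begin{enumerate}[(i)]
\item $|f(t,x,0,0)|\le K$;
\item $|f(t,x,z,u)-f(t,x,z',u)|\le K|z-z'|$;
\item there is a Borel function $\gamma$ satisfying (\ref{gamma}), which may depend on $(t,x,z,u,u')$, such that
\[
 f(t,x,z,u)-f(t,x,z,u')\le\int_B(u-u')\gamma\,d\nu .
\]
\end{enumerate}
\end{assumption}

Condition (iii) is Royer's comparison condition \cite{Roy}. By the Cauchy--Schwarz inequality, it makes $f$ Lipschitz in $u$. Given a forward process $X$, a number $\alpha\ge0$ and a predictable process $g$ with $\bE\int g_r^2dr<\infty$ on bounded intervals, we consider
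\begin{equation}\label{BSDE}
\begin{split}
 -dY_r={}&\big[f(r,X_r,Z_r,U_r)-\alpha Y_r+g_r\big]dr\\
 &-\langle Z_r,dW_r\rangle-\int_BU_r(\zeta)\tN(dr,d\zeta).
\end{split}
\end{equation}
The EBSDE (\ref{EBSDE}) is the case $\alpha=0$, $g=-\lambda$.

\begin{definition}
A solution of (\ref{BSDE}) has $Y$ c\`adl\`ag and adapted, and $Z,U$ predictable. On each bounded interval we require that $\int(|Z_r|^2+\|U_r\|^2_{L^2(\nu)})dr<\infty$ a.s., and that $\sup|Y|\in L^q(\bP)$ for some $q>1$. The solution is square integrable if this integral has finite mean and one can take $q=2$.
\end{definition}

The increments of $Y$ determine its martingale part, and hence determine $Z$ and $U$ up to null sets. The next result is standard; see \cite{BBP}, and \cite[Chapter 19]{CE} for infinitely many Brownian motions.

\begin{theorem}\label{thm:finite}
Suppose that $(W,\tN)$ has the predictable representation property, as it does in the filtration it generates. Replace the bracket in (\ref{BSDE}) by $\psi(r,Y_r,Z_r,U_r)$, where $\psi$ is predictable and uniformly Lipschitz in its last three arguments, and let $\xi$ be $\F_t$-measurable. If the right side of (\ref{apriori}) is finite, there is a unique square integrable solution on $[s,t]$ with $Y_t=\xi$. It is the $L^2$ limit of the Picard iterates, and
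\begin{equation}\label{apriori}
\begin{split}
 \bE\Big[\sup_{[s,t]}|Y|^2+\int_s^t\big(|Z_r|^2&+\|U_r\|^2_{L^2(\nu)}\big)dr\Big]\\
 &\le C\,\bE\Big[\xi^2+\int_s^t\psi(r,0,0,0)^2dr\Big].
\end{split}
\end{equation}
Here $C$ depends only on the Lipschitz constant and an upper bound for $t-s$.
\end{theorem}

Admissible measures enter through the usual linearisation, as in \cite{EPQ,Roy,CF}.

\begin{lemma}\label{lem:linear}
Let $(Y,Z,U)$ and $(Y',Z',U')$ solve (\ref{BSDE}) on $[s,t]$, with the same $X$ and $\alpha$, and with sources $g$ and $g'$. Then, for some admissible $\bQ$,
\[
 Y_s-Y'_s=\bE^{\bQ}\Big[e^{-\alpha(t-s)}(Y_t-Y'_t)+\int_s^te^{-\alpha(r-s)}(g_r-g'_r)\,dr\,\Big|\,\F_s\Big].
\]
In particular, a solution is determined by its source and its terminal value.
\end{lemma}

\begin{proof}
Denote differences by a bar, and omit the arguments $(r,X_r)$ of $f$. Put
\[
 \beta=\frac{f(Z,U)-f(Z',U)}{|\bar Z|^2}\,\bar Z,
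\]
with $\beta=0$ where $\bar Z=0$, so that $|\beta|\le K$. Let $\gamma^+$ equal the upper bound in (\ref{gamma}) where $\bar U>0$, and the lower bound elsewhere. Define $\gamma^-$ with the two bounds exchanged. Assumption \ref{ass:driver}(iii), used in both directions, gives
\[
 \int_B\bar U\gamma^-d\nu\le f(Z',U)-f(Z',U')\le\int_B\bar U\gamma^+d\nu .
\]
Linear interpolation yields a predictable convex combination $\gamma$ of $\gamma^-$ and $\gamma^+$ for which
\[
 f(Z,U)-f(Z',U')=\langle\beta,\bar Z\rangle+\int_B\bar U\gamma\,d\nu .
\]
Extend $(\beta,\gamma)$ by zero outside $(s,t]$, and let $\bQ$ be the corresponding measure. Then $e^{-\alpha\tau}\bar Y_\tau+\int_s^\tau e^{-\alpha r}\bar g_rdr$, for $\tau\in[s,t]$, is a local $\bQ$-martingale. Its supremum is $\bQ$-integrable by H\"older's inequality and (\ref{moments}), so it is a martingale.
\end{proof}

\subsection{Finite horizon BSDEs}

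Let $\G$ be the space of Borel functions $\phi:H\to\bR$ with $\sup_x|\phi(x)|/(a+|x|)<\infty$. The next two lemmas are the Markov property of BSDEs (compare \cite{EPQ,BBP}) and the strong Feller property. We include proofs because our data are only measurable in $x$.

\begin{lemma}\label{lem:markov}
For $\alpha\ge0$ and $s\le t$ there is a map $S^\alpha_{s,t}:\G\to\G$ with the following property. For every forward process $X$ started at or before $s$, the solution of (\ref{BSDE}) with $g=0$ and $Y_t=\phi(X_t)$ satisfies
\[
 Y_s=(S^\alpha_{s,t}\phi)(X_s).
\]
For fixed $\alpha$, $t$ and $\phi$, we have $|S^\alpha_{s,t}\phi(x)|\le C(1+|x|)$ uniformly in $s\in[0,t]$. Furthermore,
\begin{equation}\label{flow}
 S^\alpha_{s,\tau}S^\alpha_{\tau,t}=S^\alpha_{s,t}\quad(s\le\tau\le t),\qquad S^\alpha_{s+T^*,t+T^*}=S^\alpha_{s,t}.
\end{equation}
\end{lemma}

\begin{proof}
We move the drift into the driver by setting
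\[
 \hat f(r,x,z,u)=f(r,x,z,u)+\langle z,\sigma(r)^{-1}F_r(x)\rangle .
\]
In the filtration generated by the increments of the noise after $s$, solve (\ref{BSDE}) on $[s,t]$ with $(\hat f,O^{s,x},0)$ in place of $(f,X,g)$ and with terminal value $\phi(O^{s,x}_t)$. Call the solution $\Theta^x=(Y^x,Z^x,U^x)$, and define $S^\alpha_{s,t}\phi(x)=Y^x_s$.

This number is deterministic, and (\ref{apriori}) bounds it by $C(1+|x|)$. It depends only on the coefficients on $[s,t]$ and on the law of the noise, which gives the second identity in (\ref{flow}). By Fubini's theorem and induction, each Picard iterate is a Borel function of $x$ with values in a separable $L^2$ space. Hence so is $\Theta^x$, and $S^\alpha_{s,t}\phi\in\G$.

Now let $X$ be given, and let $\hat\bP$ be the measure of Theorem \ref{thm:girsanov} with $\gamma=0$ and $\beta_r=-\bone_{(s,t]}(r)\sigma(r)^{-1}F_r(X_r)$. Carry out the construction above under $\hat\bP$, with the noise $(W^{\hat\bP},N)$. By (\ref{mild}), $X$ is then $O^{s,x}$ evaluated at $x=X_s$. Since $X_s$ is independent of the later increments, we may substitute $x=X_s$ in the equation for a jointly measurable version of $\Theta^x$. For the stochastic integrals, this is clear when the integrand takes countably many values as a function of $x$. The general case follows by uniform approximation and the isometry.

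The resulting triple solves the equation with $(\hat f,W^{\hat\bP})$, which is the same as the equation with $(f,W)$. The supremum of its first component lies in $L^2(\hat\bP)$, hence in $L^{3/2}(\bP)$ by (\ref{moments}). By Lemma \ref{lem:linear} it is the solution with terminal value $\phi(X_t)$, so $Y_s=S^\alpha_{s,t}\phi(X_s)$. Applying this to $X^{s,x}$, first on $[\tau,t]$ and then on $[s,\tau]$, gives the first identity in (\ref{flow}).
\end{proof}

\begin{lemma}\label{lem:continuous}
For $\phi\in\G$, the function $w(s,x)=S^\alpha_{s,t}\phi(x)$ is continuous on $[0,t)\times H$.
\end{lemma}

\begin{proof}
The data $(0,\hat f)$ and $(F,f)$ give the same maps $S^\alpha_{s,t}$, so we may assume that $F=0$. Write $P_{s,\tau}h(x)=\bE h(O^{s,x}_\tau)$. Take expectations in (\ref{BSDE}) between $s$ and $\tau\le t$. Lemma \ref{lem:markov}, the Cauchy--Schwarz inequality and (\ref{apriori}) give
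\[
 \big|w(s,x)-P_{s,\tau}[w(\tau,\cdot)](x)\big|\le C\sqrt{\tau-s}\,(1+|x|).
\]
Near a given point $(s_0,x_0)$, the right side is as small as we wish if $\tau>s_0$ is close to $s_0$. It therefore suffices to show that $P_{s,\tau}h(x)$ is continuous in $(s,x)\in[0,\tau)\times H$ for $h\in\G$.

Let $\Lambda$ be the density for $\gamma=0$ and $\beta_r=(\tau-s)^{-1}\sigma(r)^{-1}\Phi(r,s)(x'-x)$ on $(s,\tau]$. Then
\[
 P_{s,\tau}h(x')-P_{s,\tau}h(x)=\bE\big[(\Lambda-1)\,h(O^{s,x}_\tau)\big],
\]
and $\bE(\Lambda-1)^2=\exp(\int_s^\tau|\beta_r|^2dr)-1\to0$ as $x'\to x$. This gives continuity in $x$. For $s<r<\tau$ we have $P_{s,\tau}h(x)=\bE[(P_{r,\tau}h)(O^{s,x}_r)]$. Here $P_{r,\tau}h$ is continuous with linear growth, and $(s,x)\mapsto O^{s,x}_r$ is continuous in $L^2$. Joint continuity follows.
\end{proof}

\subsection{Ergodic BSDEs}

Write $S_{s,t}=S^0_{s,t}$, and let $\phi,\phi'\in\G$. By Lemma \ref{lem:linear}, for each $x$ there is an admissible $\bQ$ with
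\[
 S_{s,s+T}\phi(x)-S_{s,s+T}\phi'(x)=\bE^{\bQ}\big[(\phi-\phi')(X^{s,x}_{s+T})\big].
\]
The measure depends on $x$, but the constant $\kappa$ in Theorem \ref{thm:contraction} does not. Therefore
\begin{equation}\label{Scontracts}
 [S_{s,s+T}\phi-S_{s,s+T}\phi']_1\le\theta\,[\phi-\phi']_1 .
\end{equation}

\begin{theorem}\label{thm:existence}
Under Assumptions \ref{ass:noise}--\ref{ass:driver}, there exist $\lambda\in\bR$ and a continuous function $v:\bR^+\times H\to\bR$ with
\[
 v(0,0)=0,\qquad v(t+T^*,x)=v(t,x),\qquad|v(t,x)|\le C(1+|x|),
\]
such that, for every forward process $X=X^{s,x}$, the EBSDE (\ref{EBSDE}) has a square integrable solution $(Y,Z,U,\lambda)$ on $[s,\infty)$ with $Y_t=v(t,X_t)$.
\end{theorem}

\begin{proof}
The quotient of $\G$ by the constants is a Banach space with norm $[\cdot]_1$. Since $f$ does not depend on $Y$, each $S_{s,t}$ commutes with the addition of constants, and so acts on this quotient. By (\ref{flow}), $S_{0,T}$ is a power of $S_{0,T^*}$, and by (\ref{Scontracts}) it is a strict contraction. Its unique fixed point is then also fixed by $S_{0,T^*}$. In other words, there are $\phi\in\G$ and $\lambda\in\bR$ with
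\[
 S_{0,T^*}\phi=\phi+\lambda T^*,\qquad\phi(0)=0 .
\]
For any integer $n$ with $nT^*\ge t$, define
\[
 v(t,\cdot)=S_{t,nT^*}\phi-\lambda(nT^*-t).
\]
By (\ref{flow}), this does not depend on $n$ and is $T^*$-periodic. Lemmas \ref{lem:markov} and \ref{lem:continuous} give the growth bound and continuity.

Solve (\ref{BSDE}) on $[s,nT^*]$ with $\alpha=0$, $g=0$ and terminal value $\phi(X_{nT^*})$, and subtract $\lambda(nT^*-t)$ from the first component. The result is a square integrable solution of (\ref{EBSDE}) on this interval, and its first component is $v(t,X_t)$ by Lemma \ref{lem:markov}. As $Y$ determines $Z$ and $U$, these solutions are consistent in $n$.
\end{proof}

For uniqueness, the competing solution need only be given for a single starting point.

\begin{theorem}\label{thm:uniqueness}
Under Assumptions \ref{ass:noise}--\ref{ass:driver}, fix $x\in H$, and let $X=X^{0,x}$ and $(Y,Z,U,\lambda)$ be as in Theorem \ref{thm:existence}. Let $(Y',Z',U',\lambda')$ be any solution of (\ref{EBSDE}) with
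\[
 |Y'_t|\le c_x(1+|X_t|^2),\qquad t\ge0,
\]
for some constant $c_x$.
\begin{enumerate}[(i)]
\item We have $\lambda'=\lambda$.
\item If moreover $Y'_t=v'(t,X_t)$ for $t>0$, where $v'$ is continuous and $T^*$-periodic in time, then $v'=v+v'(0,0)$ everywhere and $(Z',U')=(Z,U)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\bar Y=Y'-Y$. By Lemma \ref{lem:linear}, for each $t$ there is an admissible $\bQ$ with
\[
 (\lambda'-\lambda)\,t=\bE^{\bQ}[\bar Y_t-\bar Y_0].
\]
The right side is bounded in $t$ by Lemma \ref{lem:moment}, which proves (i).

For (ii), let $h=v'(0,\cdot)-v(0,\cdot)$, so that $\bar Y_{nT}=h(X_{nT})$ for $n\ge1$. The law of $X_T$ has full support by Lemma \ref{lem:lower}. Hence a non-strict inequality between continuous functions that holds a.s.\ at $X_T$ holds everywhere. In particular, the growth condition gives $[h]_2<\infty$.

By (i) and Lemma \ref{lem:linear}, $h(X_T)=\bE^{\bQ}[h(X_{2T})\,|\,\F_T]$ for some admissible $\bQ$. Theorem \ref{thm:contraction} yields
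\[
 |h(X_T)-\kappa|\le\theta\,[h]_2\,(a+|X_T|^2)\quad\text{a.s.}
\]
Using full support again, $[h]_2\le\theta[h]_2$, so $h$ is the constant $v'(0,0)$. Lemma \ref{lem:linear} on $[t,nT]$ now shows that $\bar Y_t=v'(0,0)$ for all $t$. Thus $(Z',U')=(Z,U)$, and the full support of $X_t$ gives $v'(t,\cdot)=v(t,\cdot)+v'(0,0)$ for $t>0$.
\end{proof}

\subsection{The vanishing discount limit}

Discounting has played no part in Theorems \ref{thm:existence} and \ref{thm:uniqueness}. It remains to show that $(v,\lambda)$ is the limit by which it is defined in \cite{CF}.

\begin{theorem}\label{thm:discount}
Let Assumptions \ref{ass:noise}--\ref{ass:driver} hold, and let $\alpha>0$. For every forward process $X=X^{s,x}$, equation (\ref{BSDE}) with $g=0$ has a unique solution on $[s,\infty)$ with $Y$ bounded. It satisfies $Y_t=v^\alpha(t,X_t)$ for a function $v^\alpha$ which does not depend on $X$. For $\alpha\le1$,
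\[
 |v^\alpha(s,x)-v^\alpha(0,0)-v(s,x)|+|\alpha v^\alpha(s,x)-\lambda|\le C\alpha\,(1+|x|),
\]
where $C$ does not depend on $\alpha$, $s$ or $x$.
\end{theorem}

\begin{proof}
The zero triple solves (\ref{BSDE}) with source $-f(r,X_r,0,0)$. Comparing with it in Lemma \ref{lem:linear} gives $\|S^\alpha_{s,t}\phi\|_\infty\le\|\phi\|_\infty+K/\alpha$. By the same lemma, $S^\alpha_{0,T^*}$ contracts the supremum distance by the factor $e^{-\alpha T^*}$. So it has a bounded fixed point $\phi^\alpha$. As in Theorem \ref{thm:existence}, the function $v^\alpha(t,\cdot)=S^\alpha_{t,nT^*}\phi^\alpha$ is periodic and provides a bounded solution. Letting $t\to\infty$ in Lemma \ref{lem:linear} gives uniqueness.

Put $w=v^\alpha-v-\lambda/\alpha$ and $h=w(0,\cdot)=w(T,\cdot)\in\G$. By periodicity we need only consider $s\in[0,T]$. The process $v(r,X_r)+\lambda/\alpha$ solves (\ref{BSDE}) with source $\alpha v(r,X_r)$. By Lemmas \ref{lem:linear} and \ref{lem:moment}, for each $(s,x)$ there is thus an admissible $\bQ$ with
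\begin{equation}\label{almost}
 \big|w(s,x)-e^{-\alpha(T-s)}\bE^{\bQ}h(X^{s,x}_T)\big|\le C\alpha(1+|x|).
\end{equation}
Taking $s=0$ and applying Theorem \ref{thm:contraction}, we get $[h]_1\le\theta[h]_1+C\alpha$. Hence $|h(x)-h(0)|\le C\alpha(1+|x|)$, and (\ref{almost}) becomes
\[
 \big|w(s,x)-e^{-\alpha(T-s)}h(0)\big|\le C\alpha(1+|x|).
\]
At $(s,x)=(0,0)$ this reads $(1-e^{-\alpha T})|h(0)|\le C\alpha$. It follows that $|w(s,x)-h(0)|\le C\alpha(1+|x|)$, which bounds the first term in the claim. It also follows that $|h(0)|\le C$ for $\alpha\le1$. Since $\alpha v^\alpha-\lambda=\alpha(w+v)$, this bounds the second term.
\end{proof}

\begin{remark}\label{rem:bounded}
Theorems \ref{thm:existence}--\ref{thm:discount} give Theorems 9--11 of \cite{CF}; other normalisations of $v^\alpha$ follow by subtraction. The limit $v$ is called bounded in Theorem 9 there, although the proof there gives a quadratic bound. The word can only mean bounded on bounded sets. Indeed, for $dX=-X\,dt+dW$ on $\bR$ and $f=\tanh x$, one has
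\[
 v(x)=\int_0^\infty\bE\tanh\big(e^{-t}x+O^{0,0}_t\big)\,dt,
\]
which tends to infinity with $x$ by monotone convergence.
\end{remark}

\section{An application}

The exponential convergence of laws (Theorem 5 and Lemma 4 of \cite{CF}) is the starting point of the original proof. Here it comes out as the case $f=0$, with a linear weight in place of a quadratic one.

\begin{corollary}
Under Assumptions \ref{ass:noise} and \ref{ass:forward}, for every bounded Borel function $\phi$ on $H$, all $x,y\in H$ and all $s\le t$,
\[
 \big|\bE\phi(X^{s,x}_t)-\bE\phi(X^{s,y}_t)\big|\le\theta^{\lfloor(t-s)/T\rfloor}\,(2+|x|+|y|)\,\|\phi\|_\infty .
\]
Here $T$ does not depend on $F$, and $\theta<1$ depends on $F$ only through $\sup|F|$.
\end{corollary}

\begin{proof}
For $f=0$ we have $S_{s,t}\phi(x)=\bE\phi(X^{s,x}_t)$. Let $n=\lfloor(t-s)/T\rfloor$. By (\ref{flow}), and by (\ref{Scontracts}) with $\phi'=0$,
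\[
 [S_{s,t}\phi]_1\le\theta^n[S_{s+nT,t}\phi]_1\le\theta^n\|\phi\|_\infty/a .
\]
Finally, $|h(x)-h(y)|\le[h]_1(2a+|x|+|y|)$ for every $h\in\G$, and $a\ge1$.
\end{proof}

\end{document}
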